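# Stage Robustness of the SVD-Based Runge–Kutta Preconditioner: Radau IIA versus Gauss and Lobatto IIIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the stage preconditioner of Leveque, Bergamaschi, Martínez, and Pearson depends on the number of stages $s$. This preconditioner is built from a singular value decomposition (SVD) $U\Sigma V^\top$ of the Runge–Kutta matrix. We consider linear problems with a symmetric positive definite (s.p.d.) mass matrix and a stiffness matrix whose field of values lies in a fixed sector of half-angle less than $\pi/2$. Condition numbers are measured in the mass-matrix norm. For Radau IIA methods, we prove that the condition number of the preconditioned system is bounded independently of $s$, the time-step, and the spatial matrices, with no assumption on $U^\top V$. For Gauss and Lobatto IIIC methods, its worst-case value is of exact order $\sqrt{\log s}$. For these two families, the eigenvalues of $U^\top V$, which the existing theory assumes to lie in the right half-plane, become dense in the unit circle. Moreover, for any fixed s.p.d. problem and time-step, worst-case GMRES stagnates for arbitrarily many iterations as $s\to\infty$. For Radau IIA and a symmetric stiffness matrix, we obtain an $s$-independent rate for conjugate gradients on a symmetrized system. The corresponding question for GMRES is left open.

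## 1. Introduction

Fully implicit Runge–Kutta methods combine arbitrarily high order with strong stability properties, which makes them attractive for time-dependent PDEs. Their cost lies in the coupling of the stages. For a linear problem with mass matrix $M$ and stiffness matrix $K$, every step of length $\tau$ requires a solve with

$$\Theta=I_s\otimes M+\tau A\otimes K,$$

where $A\in\mathbb R^{s\times s}$ is the Runge–Kutta matrix.

Many preconditioners for $\Theta$ are robust in the mesh size and the time-step. They include block-diagonal and block-triangular approximations [12, 13], stage-parallel triangular factorizations [1], and preconditioners for conjugate pairs of eigenvalues of $A$ [16]. Spectral analyses are given in [5, 7], and a stage-weighted approach for the Stokes equations in [9]. Robustness in $s$ is a separate matter, since the constants in such estimates usually depend on $A$.

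Leveque, Bergamaschi, Martínez, and Pearson [11] start from an SVD $A=U\Sigma V^\top$ and propose

$$\mathcal P=(U\otimes I)(I_s\otimes M+\tau\Sigma\otimes K)(V^\top\otimes I).$$

Applying $\mathcal P^{-1}$ takes two orthogonal transformations and $s$ independent real solves. For symmetric $K$, they prove that the eigenvalues of $\mathcal P^{-1}\Theta$ lie in the right half of the unit disc, provided those of $U^\top V$ have positive real part. This result gives no positive lower bound on their modulus. In the experiments of [11], with $s\le5$, Gauss, Radau IIA, and Lobatto IIIC methods behave much alike. The only reported violation of the hypothesis is for Radau IIA.

We ask whether the three families remain alike as $s$ grows. They do not, and Radau IIA is the only one for which $\mathcal P$ is robust. Suppose that $M$ is s.p.d. and that the field of values of $K$ lies in a fixed sector of half-angle less than $\pi/2$. Then the worst-case condition number of $\mathcal P^{-1}\Theta$ in the $M$-norm is bounded for Radau IIA, and is of exact order $\sqrt{\log s}$ for Gauss and Lobatto IIIC (Theorem 3.1). For the last two families, the spectrum of $U^\top V$ fills the unit circle in the limit, and worst-case GMRES stagnates on every fixed s.p.d. problem (Theorem 4.1).

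The closest earlier result is due to Smears [15]. For discontinuous Galerkin time-stepping, which is closely related to Radau IIA, and for s.p.d. $K$, he constructs a symmetrized system with preconditioned condition number at most $4$ for every order. His construction uses the $L^2$ inner product in time and requires solves with $K$. The SVD in $\mathcal P$ is instead taken in the Euclidean inner product of the stages, in which the usual energy argument is unavailable. Our constants are not explicit, but our bounds cover nonsymmetric $K$, involve no solves with $K$, and have sharp order in $s$. To our knowledge, they are the first estimates for $\mathcal P$ that resolve its dependence on $s$.

Section 2 collects properties of the Runge–Kutta matrices. Section 3 proves the condition number estimates, Section 4 studies $U^\top V$ and GMRES, and Section 5 concludes.

## 2. Runge–Kutta methods

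Throughout, $s\ge2$ and the method is of Gauss, Radau IIA, or Lobatto IIIC type [8]. Its nodes are $c_1<\dots<c_s$ and its weights are $b_i$. We set $r_i=1-c_i$ and $B=\operatorname{diag}(b_i)$. A function of $t\in[0,1]$ is identified with its vector of nodal values, and products of vectors are entrywise. We write $P_j$ for the Legendre polynomial in $x=2t-1$.

We fix $\theta\in[0,\pi/2)$ and let $\mathcal S=\{z:|\arg z|\le\theta\}\cup\{0\}$. The constants in $\lesssim$ and $\asymp$ depend only on $\theta$.

### 2.1. Nodes and weights

The interior nodes are zeros of Jacobi polynomials. The classical estimates [17, Sections 8.9 and 15.3] give

$$c_i+s^{-2}\asymp\frac{i^2}{s^2},\qquad r_i+s^{-2}\asymp\frac{(s+1-i)^2}{s^2},\qquad b_i\asymp\frac{\sqrt{(c_i+s^{-2})(r_i+s^{-2})}}{s}.\tag{2.1}$$

Moreover, all nonzero $c_i$ and $r_i$ are $\gtrsim s^{-2}$, and $sb_i-\pi\sqrt{c_ir_i}\to0$ uniformly for nodes in compact subsets of $(0,1)$.

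The Euclidean norm is denoted by $\|\cdot\|$. For a weight $w$ we put $(u,v)_w=\sum_ib_iw(c_i)u_i\bar v_i$. We use the subscript $B$ for $w=1$, and the subscript $(\lambda)$ for $w=1/(1+\lambda-t)$. Let

$$w_0=(t+s^{-2})^{-1/2},\qquad w_1=(1-t+s^{-2})^{-1/2},\qquad \Omega(\zeta)=\sum_j\frac1{\zeta-c_j}.$$

From (2.1), for $s^{-2}\le\lambda\le1$,

$$\|u\|^2\asymp s\|u\|_{w_0}^2+s\|u\|_{w_1}^2,\qquad \sum_iw_0(c_i)\asymp\sum_iw_1(c_i)\asymp s\log s,\qquad \Omega(1+\lambda)\asymp \frac s{\sqrt\lambda}.\tag{2.2}$$

### 2.2. The Runge–Kutta matrix and its inverse

Let $L=A^{-1}$. For Gauss and Radau IIA, $(Lu)_i=Y'(c_i)$, where $Y$ has degree at most $s$, $Y(0)=0$, and $Y(c_i)=u_i$. For Lobatto IIIC,

$$(Lu)_i=Y'(c_i)+\delta_{i1}u_1/b_1,$$

where $Y$ interpolates $u$ and has degree less than $s$. This follows from the defining conditions $a_{i1}=b_1$ and $Ac^{k-1}=c^k/k$ for $k<s$. In all cases,

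$$AP_j=\frac{P_{j+1}-P_{j-1}}{2(2j+1)},\qquad 1\le j\le s-2,\tag{2.3}$$

and this also holds for $j=s-1$ for Gauss and Radau IIA.

For Lobatto IIIC we write $n=s-1$. At the nodes,

$$P_{n+1}=P_{n-1}=xP_n,\qquad snb_iP_n(c_i)^2=1,\qquad nAP_n=rP_n=\tfrac12(P_n-P_{n-1}).\tag{2.4}$$

The first two relations are classical. For the third, the $t$-derivative of $(P_n-P_{n-1})/2$ is $nP_n+(1-x)\,dP_n/dx$. The last term vanishes at every node except $c_1$, where it cancels $u_1/b_1$.

Define $m$ and $\mu$ as follows.

| | Gauss | Radau IIA | Lobatto IIIC |
|---|---|---|---|
| $m(t)$ | $(1-t)/t$ | $1/t$ | $1$ |
| $\mu_j$ | $1/c_j$ | $1/c_j$ | $\delta_{j1}/b_1$ |

The weights $b_im(c_i)$ come from the theory of B-convergence; see [3] and [8, Section IV.14]. We combine them with the divided-difference matrices of Loewner's theory [4].

**Lemma 2.1.** *There is a real vector $q$ with $q_i^2=b_im(c_i)$ such that, with $h_u(\zeta)=\sum_jq_ju_j/(\zeta-c_j)$, the following statements hold.*

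(i) *For a real function $w$ differentiable at the nodes, and $\phi=w/m$,*

$$2\operatorname{Re}(Lu,u)_w=\sum_{i,j}\phi[c_i,c_j]\,q_iq_j\bar u_iu_j-\sum_ib_iw'(c_i)|u_i|^2+\sum_{c_i\in\{0,1\}}w(c_i)|u_i|^2.\tag{2.5}$$

(ii) *We have $L^\top q=\mu q$ and*

$$h_{Lu}=h_u'+\Omega h_u+h_{\mu u}.\tag{2.6}$$

(iii) *For Gauss and Lobatto IIIC, $A^\top B=BJAJ$, where $J$ reverses the order of the stages.*

*Proof.* Let $\omega$ be the monic polynomial whose zeros are the interpolation points of $Y$. Lagrange's formula gives

$$L_{ij}=\frac{\omega'(c_i)}{\omega'(c_j)(c_i-c_j)}\quad(i\ne j),\qquad L_{jj}=\mu_j+\sum_{i\ne j}\frac1{c_j-c_i}.$$

For real $u$, the functions $mYY'$ and $m'Y^2$ are polynomials that the quadrature rule integrates exactly. Integration by parts therefore yields (2.5) for $w=m$.

In particular, $b_im(c_i)L_{ij}=-b_jm(c_j)L_{ji}$ for $i\neq j$, so $b_im(c_i)\omega'(c_i)^2$ does not depend on $i$. We may thus choose $q_i$ proportional to $1/\omega'(c_i)$, and then

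$$q_i^2L_{ij}=\frac{q_iq_j}{c_i-c_j}\quad(i\ne j).$$

Multiplying by $\phi(c_i)$ and symmetrizing gives the off-diagonal terms of (2.5). The diagonal terms follow from the case $w=m$, using $w'=\phi'm+\phi m'$ and the fact that $m=1$ at nodes in $\{0,1\}$.

Summing the columns gives $L^\top q=\mu q$. Formula (2.6) then follows from

$$\frac1{c_i-c_j}\Big(\frac1{\zeta-c_i}-\frac1{\zeta-c_j}\Big)=\frac1{(\zeta-c_i)(\zeta-c_j)}.$$

For the two symmetric rules, $q_jq_{s+1-j}=\pm b_j$ with a common sign. The diagonal of $L$, read off from (2.5), is invariant under reversal. Hence $B^{-1}L^\top B=JLJ$, which is (iii). ∎

The double sum in (2.5) vanishes for constant $\phi$. It equals $|q^\top u|^2$ for $\phi=t$, and $|h_u(\zeta)|^2$ for $\phi=1/(\zeta-t)$ with real $\zeta$.

**Lemma 2.2.** *Let $F$ be the polynomial of degree less than $s$ with nodal values $g$.*

(i) *We have $|(Ag)_i-\int_0^{c_i}F\,dt|\le r_i\|g\|_B$ and $\|Ag\|\lesssim\sqrt s\,\|g\|_B\lesssim\|g\|$.*

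(ii) *For $\lambda>0$ and $\zeta=1+\lambda$,*

$$\int_0^1\frac{|F|^2}{\zeta-t}\,dt\le\|g\|_{(\lambda)}^2+\frac{|\zeta h_g(\zeta)-q^\top g|^2}{s\sqrt\lambda}.$$

*The last term can be omitted for Radau IIA and Lobatto IIIC.*

*Proof.* (i) The difference vanishes for the collocation methods. For Lobatto IIIC, let $\alpha$ be the coefficient of $P_n$ in $F$. By (2.4), the difference is $\alpha r_iP_n(c_i)/n$. Discrete orthogonality and $\|P_n\|_B^2=1/n$ give $|\alpha|\le\sqrt n\|g\|_B$, which proves the first claim. The second follows from $\int_0^1|F|^2\le\|g\|_B^2$ and $b_i\lesssim1/s$.

(ii) The polynomial $(|F(t)|^2-|F(\zeta)|^2)/(\zeta-t)$ has degree at most $2s-3$ and is integrated exactly. It remains to consider $|F(\zeta)|^2/(\zeta-t)$. All derivatives of $1/(\zeta-t)$ are positive, so the Radau IIA and Lobatto rules overestimate its integral.

For the Gauss rule, the error in integrating $1/(\zeta-t)$ is $P_s(\zeta)^{-2}\int_0^1P_s^2/(\zeta-t)\,dt$. Bernstein's inequality $P_s^2\le(\pi s\sqrt{t(1-t)})^{-1}$ bounds the last integral by $1/(s\sqrt\lambda)$. The formula for the Gauss weights gives $1/P_s'(c_j)=\pm c_jq_j$, with a common sign and with the derivative taken in $t$. Lagrange's formula then yields $F(\zeta)/P_s(\zeta)=\pm(\zeta h_g(\zeta)-q^\top g)$. ∎

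## 3. Preconditioner

Let $\|\cdot\|_M$ be the norm induced by $I_s\otimes M$, and set

$$\Gamma_s=\begin{cases}1&\text{for Radau IIA},\\ \sqrt{\log s}&\text{for Gauss and Lobatto IIIC}.\end{cases}$$

**Theorem 3.1.** *Let $M$ be s.p.d., and let $K$ be real with $\mathbf x^*K\mathbf x\in\mathcal S$ for all complex $\mathbf x$. Then, for every $\tau>0$,*

$$\|\mathcal P^{-1}\Theta\|_M\lesssim1,\qquad\|\Theta^{-1}\mathcal P\|_M\lesssim\Gamma_s.$$

*For Gauss and Lobatto IIIC, for every $s$ and every s.p.d. pair $M,K$, there is a $\tau>0$ such that*

$$\|\mathcal P^{-1}\Theta\|_M\,\|\Theta^{-1}\mathcal P\|_M\gtrsim\sqrt{\log s}.$$

The theorem rests on a sharp estimate for the Runge–Kutta matrix alone, which is proved in Sections 3.1 and 3.2.

**Theorem 3.2.** *The matrix $R(z)=(I+zA)^{-1}$ satisfies $\|R(z)\|\lesssim\Gamma_s$ for all $z\in\mathcal S$. Moreover, $\|R(z_s)\|\gtrsim\sqrt{\log s}$, where $z_s=s(s+1)$ for Gauss and $z_s=2(s-1)$ for Lobatto IIIC.*

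*Proof of Theorem 3.1.* Write $A=WH$, with $W=UV^\top$ and $H=V\Sigma V^\top$, and define

$$T(z)=(W+zA)^{-1}(I+zA)=(I+zH)^{-1}(W^\top+zH).$$

In $M$-orthonormal coordinates, $\mathcal P^{-1}\Theta$ is the matrix-valued function $T$ evaluated at $Z=\tau M^{-1/2}KM^{-1/2}$. The field of values of $Z$ lies in $\mathcal S$.

On $\mathcal S$ we have $\|T\|\le2$ and $T^{-1}=RW+I-R$, so $\|T^{-1}\|\lesssim\Gamma_s$. By [2], a matrix-valued function holomorphic near the field of values of $Z$ has norm at $Z$ at most $1+\sqrt2$ times its supremum on that set. This proves the upper bounds.

For the lower bound we may assume $s\geq3$. Choose $\tau$ so that $z_s$ is an eigenvalue of $Z$. Since $R=T^{-1}(W+zA)^{-1}$, we have $\|T(z_s)^{-1}\|\ge\|R(z_s)\|$. The largest singular value of $A$ satisfies $\sigma_1\ge\|c\|/\sqrt s\ge1/2$. Multiplying $T$ on the left by the corresponding eigenvector of $H$ gives

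$$\|T(z_s)\|\ge\frac{z_s\sigma_1-1}{z_s\sigma_1+1}\ge\frac13.\qquad∎$$

For symmetric $K$ we also obtain an iteration that permits inexact solves. As in [15], we apply conjugate gradients to a symmetrized system. Put

$$\mathcal G=U^\top V\otimes M+\tau\Sigma\otimes K,\qquad\mathcal D=I_s\otimes M+\tau\Sigma\otimes K,$$

so that $\Theta=(U\otimes I)\mathcal G(V^\top\otimes I)$.

**Corollary 3.3.** *Let $M$ be s.p.d., let $K$ be symmetric positive semi-definite, and set $\nu=1+2\sup_{z\ge0}\|R(z)\|\lesssim\Gamma_s$. The singular values of $\mathcal D^{-1/2}\mathcal G\mathcal D^{-1/2}$ and the moduli of the eigenvalues of $\mathcal P^{-1}\Theta$ lie in $[1/\nu,1]$.*

*If $\widetilde{\mathcal D}$ is symmetric and $\gamma_1\mathcal D\le\widetilde{\mathcal D}\le\gamma_2\mathcal D$ with $\gamma_1>0$, then $\mathcal G^\top\widetilde{\mathcal D}^{-1}\mathcal G$, preconditioned by $\widetilde{\mathcal D}$, has spectral condition number at most $(\nu\gamma_2/\gamma_1)^2$. For Radau IIA, the resulting conjugate gradient rate depends only on $\gamma_2/\gamma_1$.*

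*Proof.* Diagonalizing $(K,M)$ reduces the problem to $G=U^\top V+z\Sigma$ and $D=I+z\Sigma$, with $z\ge0$. The Cauchy–Schwarz inequality gives $\|D^{-1/2}GD^{-1/2}\|\le1$. Next,

$$G^{-1}D=V^\top(RW+I-R)V,\qquad DG^{-1}=U^\top(WR+I-R)U,$$

and both matrices have norm at most $\nu$. The three-lines theorem, applied to $\xi\mapsto D^\xi G^{-1}D^{1-\xi}$, yields $\|D^{1/2}G^{-1}D^{1/2}\|\le\nu$.

Finally, $\mathcal P^{-1}\Theta$ is similar to $\mathcal D^{-1/2}\mathcal G\mathcal D^{-1/2}$, and the singular values of $\widetilde{\mathcal D}^{-1/2}\mathcal G\widetilde{\mathcal D}^{-1/2}$ lie in $[1/(\nu\gamma_2),1/\gamma_1]$. ∎

### 3.1. Upper bound in Theorem 3.2

Let $z\in\mathcal S\setminus\{0\}$ and $f=(L+z)u$. Since $R=I-z(L+z)^{-1}$, it suffices to show that

$$|z|\,\|u\|\lesssim\Gamma_s\|f\|.\tag{3.1}$$

For $w=1$, the function $\phi$ in (2.5) is $1/(1-t)-1$, $t$, or $1$. Hence $\operatorname{Re}(Lu,u)_B\ge0$, so $L+z$ is invertible and

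$$|z|\|u\|_B+\|Lu\|_B\lesssim\|f\|_B.$$

This proves (3.1) for bounded $s$. By Lemma 2.2(i) with $g=Lu$, it also proves (3.1) for bounded $|z|$. We may therefore take $s$ and $|z|$ large.

Below, $\Lambda\ge3$ is a sufficiently large absolute constant, $\zeta=1+\lambda$, and $\Omega=\Omega(\zeta)$. We shall use

$$|z+\Omega|^2\ge|z|^2+\Omega^2,\qquad\int_0^\infty\frac{s\lambda^{-3/2}\,d\lambda}{(|z|+s\lambda^{-1/2})^2}=\frac2{|z|}.\tag{3.2}$$

**Step 1: the left end, for Gauss and Radau IIA.** For $w=1/(t+\lambda)$ we have, respectively,

$$\phi=\frac1{1+\lambda}\Big(\frac1{1-t}+\frac\lambda{-\lambda-t}\Big),\qquad\phi=1+\frac\lambda{-\lambda-t}.$$

Every term of (2.5) is then nonnegative. The weight $w_0$ is a positive superposition of these weights:

$$w_0(t)=\frac1\pi\int_{s^{-2}}^\infty\frac{d\lambda}{(t+\lambda)\sqrt{\lambda-s^{-2}}}.$$

Thus $\operatorname{Re}(Lu,u)_{w_0}\ge0$, and

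$$|z|\|u\|_{w_0}+\|Lu\|_{w_0}\lesssim\|f\|_{w_0}.\tag{3.3}$$

**Step 2: the left end, for Lobatto IIIC.** We claim that

$$|z|\|u\|_{w_0}\lesssim\sqrt{\log s}\,\|f\|_{w_0}.\tag{3.4}$$

By Lemma 2.1(iii), the adjoint of $(L+z)^{-1}$ in $(\cdot,\cdot)_B$ is $J(L+\bar z)^{-1}J$. By duality, it suffices to prove (3.4) with $w_0$ replaced by any weight $v\asymp1/w_1$. With $\epsilon=\Lambda s^{-2}\le1/16$, choose

$$v=\int_\epsilon^{1/4}v_\lambda\,\frac{d\lambda}{\sqrt\lambda},\qquad v_\lambda=1-\frac{\lambda-\epsilon}{\zeta-t}.$$

Since $v_\lambda\asymp\min\{1,(1-t+\epsilon)/\lambda\}$, we do have $v\asymp1/w_1$.

Put $N=\sum_jb_j|u_j|^2(\zeta-c_j)^{-2}$. Then (2.5) and (2.6) give

$$2\operatorname{Re}(Lu,u)_{v_\lambda}\ge(\lambda-\epsilon)\big(N-|h_u(\zeta)|^2\big)+\tfrac45|u_1|^2,$$

$$(z+\Omega)h_u(\zeta)=h_f(\zeta)-h_u'(\zeta)-\frac{q_1u_1}{b_1\zeta}.$$

The Cauchy–Schwarz inequality gives $|h_u'|^2\le N\Omega/\lambda$. By (2.2), $\lambda\Omega\gtrsim\sqrt\Lambda$, so we can arrange that $\lambda\Omega\ge3$. Also $\zeta\Omega\ge s$ and $1/b_1\le s^2$. Consequently,

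$$|h_u|^2\le\frac{3|h_f|^2}{|z+\Omega|^2}+N+3|u_1|^2.$$

Since $3\lambda<4/5$, we conclude that

$$2\operatorname{Re}(Lu,u)_{v_\lambda}\ge-\frac{3\lambda|h_f|^2}{|z+\Omega|^2}.$$

Furthermore, by (2.2),

$$|h_f|^2\le\lambda^{-2}\|f\|_v^2\sum_j\frac1{v(c_j)}\lesssim\lambda^{-2}s\log s\,\|f\|_v^2.$$

Integrating in $\lambda$ and using (2.2) and (3.2), we obtain

$$|z|\|u\|_v^2\lesssim\|f\|_v\|u\|_v+|z|^{-1}\log s\,\|f\|_v^2.$$

This proves (3.4).

**Step 3: the right end, outside a boundary layer.** Let

$$\delta=\Lambda\max\{1/\operatorname{Re}z,\ s^{-2}\}\le\tfrac14.$$

We claim that, for $\delta\le\lambda\le1$,

$$|z|^2\|u\|_{(\lambda)}^2\lesssim\|f\|_{(\lambda)}^2+\frac{\Gamma_s^2\,|z|\,\|f\|^2}{\lambda(|z|+s\lambda^{-1/2})^2}.\tag{3.5}$$

Take $w=1/(\zeta-t)$, so that $w'\le w/\lambda$. For Radau IIA, $\phi=\zeta/(\zeta-t)-1$, and for Lobatto IIIC, $\phi=1/(\zeta-t)$. In both cases (2.5) gives

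$$2\operatorname{Re}(Lu,u)_{(\lambda)}\ge-\lambda^{-1}\|u\|_{(\lambda)}^2.$$

Since $\lambda^{-1}\le\operatorname{Re}z$, this implies (3.5) without its last term.

For Gauss, $\phi=\lambda^{-1}\big(1/(1-t)-\zeta/(\zeta-t)\big)$, and so

$$2\operatorname{Re}(Lu,u)_{(\lambda)}\ge-\lambda^{-1}\|u\|_{(\lambda)}^2-2\lambda^{-1}|h_u(\zeta)|^2.$$

By partial fractions, (2.6) becomes

$$(z+\Omega)h_u(\zeta)=h_f(\zeta)+\frac{S-q^\top Lu}\zeta,\qquad S=\sum_j\frac{c_jq_ju_j}{(\zeta-c_j)^2}.\tag{3.6}$$

The Cauchy–Schwarz inequality, together with (2.1), (2.2), and (3.3), gives

$$\begin{aligned}
|h_f(\zeta)|^2&\le\|f\|^2\sum_j\frac{b_j}{c_jr_j}\lesssim\log s\,\|f\|^2,\\
|q^\top Lu|^2&\le\|Lu\|_{w_0}^2\sum_j\frac{m(c_j)}{w_0(c_j)}\lesssim\log s\,\|f\|^2,\\
|S|^2&\le\|u\|_{(\lambda)}^2\sum_j\frac{c_jr_j}{(\zeta-c_j)^3}\le\frac\Omega\lambda\|u\|_{(\lambda)}^2.
\end{aligned}\tag{3.7}$$

Since $|z+\Omega|^2\ge2|z|\Omega$ and $\lambda|z|\ge1$, it follows that

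$$|h_u(\zeta)|^2\le\|u\|_{(\lambda)}^2+\frac{C\log s\,\|f\|^2}{|z+\Omega|^2}.$$

Using $3/\lambda\le\operatorname{Re}z$, we arrive at

$$\operatorname{Re}z\,\|u\|_{(\lambda)}^2\le2\|f\|_{(\lambda)}\|u\|_{(\lambda)}+\frac{C\log s\,\|f\|^2}{\lambda|z+\Omega|^2}.$$

This proves (3.5) for Gauss as well.

Now integrate (3.5) against $s\lambda^{-1/2}d\lambda$ over $[\delta,1]$. We have

$$\int_\delta^1\frac{d\lambda}{\sqrt\lambda\,(1-t+\lambda)}\asymp(1-t+\delta)^{-1/2}\le w_1(t).$$

Hence (2.2) and (3.2) give

$$|z|^2s\sum_i\frac{b_i|u_i|^2}{\sqrt{r_i+\delta}}\lesssim\Gamma_s^2\|f\|^2.$$

Together with Steps 1 and 2, this proves (3.1) if $\delta=\Lambda s^{-2}$. Otherwise, it proves the required bound for all entries with $r_i>\delta$.

**Step 4: the boundary layer.** It remains to treat $\mathcal Z=\{i:r_i\le\delta\}$ when $\delta=\Lambda/\operatorname{Re}z\ge\Lambda s^{-2}$. In this case $\delta|z|\asymp1$. By (2.1), for large $\Lambda$,

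$$\#\mathcal Z\lesssim s\sqrt\delta,\qquad\sum_{i\in\mathcal Z}b_i\gtrsim\delta.$$

In particular, $\min_{i\in\mathcal Z}|u_i|^2\lesssim\|u\|_{(\delta)}^2$.

Take $\lambda=\delta$ in (3.5) and multiply by $s\sqrt\delta$. Since $\sqrt\delta/(1-t+\delta)\le w_1$, we get

$$s\sqrt\delta\,\big(|z|^2\|u\|_{(\delta)}^2+\|Lu\|_{(\delta)}^2\big)\lesssim\Gamma_s^2\|f\|^2.\tag{3.8}$$

Let $F$ interpolate $Lu$. For $i,j\in\mathcal Z$, Lemma 2.2(i) yields

$$|u_i-u_j|^2\lesssim\delta^2\int_0^1\frac{|F|^2}{1+\delta-t}\,dt+\delta^2\|Lu\|_{(\delta)}^2.$$

Combining these estimates with Lemma 2.2(ii), we find

$$|z|^2\sum_{i\in\mathcal Z}|u_i|^2\lesssim\Gamma_s^2\|f\|^2+|\zeta h_{Lu}(\zeta)-q^\top Lu|^2,\qquad\zeta=1+\delta.$$

The last term occurs only for Gauss. In that case $h_{Lu}=h_f-zh_u$, and (3.6) gives $|zh_u|\le|h_f|+|S|+|q^\top Lu|$. By (3.7) and (3.8),

$$|S|^2\lesssim s\delta^{-3/2}\|u\|_{(\delta)}^2\lesssim\log s\,\|f\|^2.$$

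The other quantities obey the same bound by (3.7). This completes the proof of (3.1). ∎

### 3.2. Lower bound in Theorem 3.2

It is enough to consider large $s$.

**Gauss.** Formula (2.6) states that

$$L^\top\frac q{\zeta-c}=\Big(\Omega(\zeta)+\frac1c-\frac1{\zeta-c}\Big)\frac q{\zeta-c}.$$

Let $y_k=q/r^k$ and $\Omega_k=\sum_jr_j^{-k}$, so that $\Omega_1=s(s+1)=z_s$ and $\Omega_2\asymp s^4$. Evaluating the identity and its derivative at $\zeta=1$ gives

$$L^\top y_1=\Omega_1y_1+y_1/c-y_2,\qquad L^\top y_2=\Omega_2y_1+\Omega_1y_2+y_2/c-2y_3.$$

By (2.1),

$$\|y_1\|\asymp\sqrt{\log s},\qquad\|y_2\|+\|y_1/c\|+\|y_2/c\|\lesssim s^2,\qquad\|y_3\|\lesssim s^4.$$

Set $y=y_1-2(\Omega_1/\Omega_2)y_2$. Then $\|y\|\gtrsim\sqrt{\log s}$. The multiples of $y_1$ cancel in $(L^\top+z_s)y$, so this vector has norm $\lesssim s^2$. Hence

$$\|I-R(z_s)\|=\|z_s(L^\top+z_s)^{-1}\|\gtrsim\sqrt{\log s}.$$

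**Lobatto IIIC.** Let $g=P_n+P_{n-1}-2P_{n-2}$. By (2.3) and (2.4),

$$g=-2rP_n+2(P_n-P_{n-2}),$$

$$(I+2nA)g=\Big(2+\frac n{2n-1}\Big)(P_n-P_{n-2})-\frac{2n}{2n-3}(P_{n-1}-P_{n-3}).$$

The uniform bound $|P_j-P_{j-2}|\lesssim j^{-1/2}$ [17, Section 7.33] shows that both differences have norm $\lesssim1$. On the other hand,

$$\|rP_n\|^2=\sum_i\frac{r_i^2}{snb_i}\asymp\log s.$$

Therefore $\|R(2n)\|\gtrsim\sqrt{\log s}$. ∎

## 4. Eigenvalues of $U^\top V$ and convergence of GMRES

Growth like $\sqrt{\log s}$ is mild, but a condition number does not determine the convergence of GMRES. For the same two families, the eigenvalues of $U^\top V$ eventually surround the origin.

**Theorem 4.1.** *For Gauss and Lobatto IIIC methods, the following statements hold as $s\to\infty$.*

(i) *The spectrum of $U^\top V$ converges to the unit circle in the Hausdorff distance.*

(ii) *Fix s.p.d. matrices $M,K$, a time-step $\tau>0$, and an integer $k\ge1$. There are real right-hand sides, one for each $s$, for which GMRES applied to $\mathcal P^{-1}\Theta$ with zero initial guess has residuals satisfying $\|\mathbf r_k\|/\|\mathbf r_0\|\to1$.*

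Thus, for these families, the hypothesis of [11, Theorem 3.1] fails for all large $s$. Its conclusion then fails for sufficiently small $\tau$, since $\mathcal P^{-1}\Theta\to W^\top\otimes I$ as $\tau\to0$ and $W^\top$ is similar to $U^\top V$.

We shall pass to the limit in $W^\top$, which is the polar factor of $A^\top$. The next lemma is a version of a standard strong resolvent convergence argument [14, Section VIII.7].

**Lemma 4.2.** *Let $\mathcal H_\ell$ and $\mathcal H'$ be closed subspaces of a Hilbert space $\mathcal H$. Let $X_\ell$ be a bounded injective operator on $\mathcal H_\ell$ with dense range and polar factor $Q_\ell$. Let $X:\mathcal H\to\mathcal H'$ be closed, densely defined, and injective, with polar factor $Q$.*

*Suppose that every $f$ in a core of $X$ is a limit of vectors $f_\ell\in\mathcal H_\ell$ with $X_\ell f_\ell\to Xf$, and that the same holds for the adjoints. Then $Q_\ell f_\ell\to Qf$ whenever $\mathcal H_\ell\ni f_\ell\to f$. Every approximate eigenvalue of $Q$ is a limit of points of the spectra of $Q_\ell$.*

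*Proof.* Let

$$\mathcal E=\begin{bmatrix}0&X^*\\X&0\end{bmatrix}$$

on $\mathcal H\oplus\mathcal H'$, and define $\mathcal E_\ell$ similarly. These operators are self-adjoint, so their resolvents at $\pm i$ are contractions. The hypotheses then imply that $(\mathcal E_\ell\pm i)^{-1}v_\ell\to(\mathcal E\pm i)^{-1}v$ whenever $v_\ell\to v\in\mathcal H\oplus\mathcal H'$. By the Stone–Weierstrass theorem, $\varphi(\mathcal E_\ell)v_\ell\to\varphi(\mathcal E)v$ for all $\varphi\in C_0(\mathbb R)$.

The vector $v=(f,0)$ is orthogonal to $\ker\mathcal E$. It can therefore be approximated by $\varphi(\mathcal E)v$ with $\varphi\in C_c(\mathbb R\setminus\{0\})$. Applying the preceding convergence to $\varphi$ and to $\varphi\cdot\operatorname{sign}$ gives

$$(0,Q_\ell f_\ell)=\operatorname{sign}(\mathcal E_\ell)(f_\ell,0)\to\operatorname{sign}(\mathcal E)(f,0)=(0,Qf).$$

The last assertion follows because each $Q_\ell$ is unitary. ∎

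### 4.1. The limiting operator

Let $\mathcal H=L^2((-1,1),dx/2)$ and $\varpi=\sqrt{1-x^2}$, and let $\mathsf T_k,\mathsf U_k$ be the Chebyshev polynomials. Consider the weighted finite Hilbert transform

$$\mathcal Fg(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{\varpi(x')g(x')}{x-x'}\,dx'.$$

For $k\ge1$, the classical formulas [18, Section 4.3] read

$$\mathcal F\mathsf U_{k-1}=\mathsf T_k,\qquad\mathcal F^*(\varpi\mathsf U_{k-1})=-\varpi\mathsf T_k,\qquad\mathcal F^*(\mathsf T_k/\varpi)=\varpi\mathsf U_{k-1}.\tag{4.1}$$

We use the last one only for linear combinations that belong to $\mathcal H$.

As in [10], substitute $x=\tanh y$ and replace $g$ by $\operatorname{sech}(y)g(\tanh y)$. The kernel of $\mathcal F$ becomes $\operatorname{sech}(y')/(\pi\sinh(y-y'))$. With $D=-i\,d/dy$, this means that

$$\mathcal F\cong-i\tanh(\pi D/2)\operatorname{sech}(y).\tag{4.2}$$

In particular, $\mathcal F$ is bounded and injective, with dense range. Its range contains no nonzero constant, because $1/\sinh(\pi\xi/2)$ is not square integrable.

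Divide $(-1,1)$ into consecutive cells of lengths $2b_i$. Identify $u\in\mathbb C^s$ with the step function equal to

$$\operatorname{sign}(P_{s-1}(c_i))\,u_i/\sqrt{b_i}$$

on the $i$th cell. This identification is an isometry. The lengths of the cells and their distances from the corresponding nodes $2c_i-1$ tend to zero uniformly. The limits below follow from Section 2.1 and dominated convergence.

We apply Lemma 4.2 to $X_s=2sA^\top$. By Lemma 2.1(iii) and parity,

$$A^\top BP_j=-BAP_j\tag{4.3}$$

whenever (2.3) holds.

### 4.2. Lobatto IIIC methods

The Legendre recurrence and (2.4) give $P_{n-k}=(\mathsf T_k+O(1/s))P_n$ at the nodes, for each fixed $k$. Consequently, $sBP_{n-k}\to\mathsf T_k$. Since $\|P_n\|\lesssim\sqrt{\log s}$, we also have

$$\frac\pi2\sum_k\alpha_kP_{n-k}\to\frac g\varpi$$

for every polynomial $g=\sum_k\alpha_k\mathsf T_k$ with $g(\pm1)=0$.

Let $\mathcal H'$ be the space of functions with mean zero, and let $\Pi$ be the orthogonal projection onto it. We check the hypotheses of Lemma 4.2 for $X=\Pi\mathcal F$, which is injective by Section 4.1.

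First suppose that $\alpha_0=0$ and $g(\pm1)=0$. By (2.3) and (4.1),

$$2sA\Big(\frac\pi2\sum_k\alpha_kP_{n-k}\Big)\to\sum_k\alpha_k\varpi\mathsf U_{k-1}=\mathcal F^*(g/\varpi).$$

The functions $g/\varpi$ in question are precisely the polynomial multiples of $\varpi$ with mean zero. They are dense in $\mathcal H'$.

Next, for any polynomial $g$ with $\alpha_0=0$, (4.3) gives

$$2sA^\top\Big(\sum_k\alpha_ksBP_{n-k}\Big)\to-\varpi^2\sum_k\alpha_k\mathsf U_{k-1}=\mathcal Fg-\frac{\alpha_1}2.$$

This limit equals $\Pi\mathcal Fg$ if $\alpha_1$ is twice the mean of $\mathcal Fg$. The coefficients $\alpha_0$ and $\alpha_1$ are integrals against multiples of $1/\varpi$ and $x/\varpi$. No nontrivial combination of these functionals is bounded on $\mathcal H$. Hence the polynomials satisfying both constraints are dense in $\mathcal H$.

Lemma 4.2 therefore applies. The limiting polar factor $Q$ is an isometry with range in $\mathcal H'\ne\mathcal H$. By the Wold decomposition it contains a unilateral shift, so every point of the unit circle is an approximate eigenvalue. This proves Theorem 4.1(i) for Lobatto IIIC.

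### 4.3. Gauss methods

At the Gauss nodes, $P_{s-1}^2=\varpi^2/(s^2b)$ and $P_{s-k}=(\mathsf U_{k-1}+O(1/s))P_{s-1}$. Thus

$$\tfrac\pi2P_{s-k}\to\mathsf U_{k-1},\qquad sBP_{s-k}\to\varpi\mathsf U_{k-1}.$$

By (2.3) and (4.3), the images of these vectors under $2sA$ and $2sA^\top$ converge to $-\mathsf T_k$ and $\varpi\mathsf T_k$, respectively. In view of (4.1), Lemma 4.2 applies with $X=-\mathcal F^*$ and $\mathcal H'=\mathcal H$.

The polar factor $Q$ is now unitary. By (4.2), the reflection $y\mapsto-y$ transforms $X$ into $-X$, so the spectrum of $Q$ is invariant under negation. It suffices to show that this spectrum contains a half-circle.

Up to a translation and a positive factor, $-X$ equals

$$Y_\ell=\frac{e^y}{1+e^{2y-2\ell}}\,i\tanh(\pi D/2).$$

Let $Y=e^y\,i\tanh(\pi D/2)$ on its natural domain. The domain of $e^y$ is a core for $Y^*$. By dominated convergence, $Y_\ell\to Y$ on the domain of $Y$, and $Y_\ell^*\to Y^*$ on this core. A second application of Lemma 4.2 shows that the spectrum of the polar factor of $Y$ is contained in that of $-Q$.

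We compute this polar factor. Under the Fourier transform, the domain of $e^y$ is the Hardy space $H^2$ of the strip $0<\operatorname{Im}\zeta<1$, and $e^y$ acts by $\xi\mapsto\xi+i$. Write the even Schwartz function

$$\gamma(\xi)=\log\big(1+\operatorname{sech}(\pi\xi/2)\big)$$

as $\int_0^\infty\hat\gamma(p)\cos(p\xi)\,dp$. Define

$$\Phi(\zeta)=i\int_0^\infty\hat\gamma(p)\frac{\sin(p(\zeta-i))}{\sinh p}\,dp,$$

$$a_1(\zeta)=i\tanh(\pi\zeta/4)\,e^{\Phi(\zeta)},\qquad a_2(\xi)=e^{\gamma(\xi)-\Phi(\xi)}.$$

The real part of $\Phi$ is bounded in the strip. It equals $\gamma$ on the lower edge and vanishes on the upper edge. Therefore, for real $\xi$,

$$a_1(\xi)a_2(\xi)=i\tanh(\pi\xi/2),\qquad|a_1(\xi+i)|=|a_2(\xi)|=1.$$

Moreover, $a_1$ is a bounded outer function, since $\tanh(\pi\zeta/4)$ maps the strip into the upper half-disc.

Smirnov's theorem states that a quotient of an $H^2$ function by a bounded outer function belongs to $H^2$ if its boundary values are square integrable [6, Chapter 2]. Hence, for $g\in L^2(\mathbb R)$, we have $a_1g\in H^2$ if and only if $g\in H^2$. It follows that

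$$Y=a_1(D+i)\,e^y\,a_2(D),$$

with equality of domains. The polar factor of $Y$ is thus the Fourier multiplier

$$a_1(\xi+i)a_2(\xi)=i\tanh\Big(\frac{\pi(\xi+i)}4\Big)\exp\Big(-i\int_0^\infty\hat\gamma(p)\tanh(p/2)\sin(p\xi)\,dp\Big).$$

This function is continuous and unimodular. By the Riemann–Lebesgue lemma, it tends to $\pm i$ as $\xi\to\pm\infty$. The closure of its range therefore contains a half-circle, which proves Theorem 4.1(i) for Gauss.

### 4.4. Stagnation of GMRES

We now prove Theorem 4.1(ii). For either family, $W^\top f_s\to Qf$ whenever $f_s\to f$. Here $Q$ is a real isometry whose approximate eigenvalues fill the unit circle.

Since $\|A\|\lesssim1$ and $2sA^\top$ converges on a dense set, $A^\top f_s\to0$ for every convergent sequence $f_s$. The identity $HW^\top=A^\top$ then shows that $Hf_s\to0$ whenever the limit of $f_s$ lies in the range of $Q$. For fixed $z>0$,

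$$T(z)=W^\top+(I+zH)^{-1}zH(I-W^\top).$$

By induction, $T(z)^jf_s\to Q^jf$ for every $j$, whenever $f_s\to f\in\operatorname{ran}Q$.

Choose unit approximate eigenvectors of $Q$ for the roots of $\lambda^{2k+2}=-1$, in complex conjugate pairs. As $Q$ is an isometry, they can be made as nearly orthogonal as we wish. Let $f$ be the image under $Q$ of their normalized sum. Then $f$ is real, and the Gram matrix of $f,Qf,\dots,Q^kf$ is as close to the identity as we wish.

Choose real $f_s\to f$ and a real vector $\mathbf v\ne0$ with $\tau K\mathbf v=zM\mathbf v$. Take the right-hand side $\mathcal P(f_s\otimes\mathbf v)$. The Krylov vectors of the preconditioned system are $T(z)^jf_s\otimes\mathbf v$, so their normalized Gram matrix converges to the one just described. The limit of $\|\mathbf r_k\|/\|\mathbf r_0\|$ can therefore be made arbitrarily close to $1$. A diagonal choice of $f_s$ completes the proof. ∎

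## 5. Conclusions

For linear problems with an s.p.d. mass matrix and a sectorial stiffness matrix, the SVD-based preconditioner of [11] has a condition number bounded uniformly in the number of stages for Radau IIA methods. For Gauss and Lobatto IIIC methods, the worst-case condition number grows like $\sqrt{\log s}$, the eigenvalues of $U^\top V$ fill the unit circle, and worst-case GMRES stagnates. The negative results are asymptotic in $s$, and do not conflict with the good performance reported in [11] for $s\le5$.

Two questions remain for Radau IIA. We have not determined the best constant in Theorem 3.1. We have also not proved an $s$-independent rate for GMRES itself: Corollary 3.3 keeps the spectrum away from the origin, but does not exclude that it surrounds the origin.
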